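\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mst}{\operatorname{M}^{\star}}
\newcommand{\Dd}{\operatorname{D}}
\newcommand{\Bd}{\operatorname{B}}
\newcommand{\Pd}{\operatorname{P}}
\newcommand{\Kd}{\operatorname{K}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\score}{\operatorname{sc}}

\title{Second-Order Rates for Multiclass Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
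\maketitle

\begin{abstract}
We study the minimax expected number of mistakes in realizable transductive online learning over an arbitrary label space. \citet{HRSS24} proved that over $T$ rounds it is of order $1$, $\log T$ or $T$. We refine this trichotomy to second order. For every concept class, the minimax value is either exactly $T$, or equals $(1-1/k)T+\Delta(T)$ for an integer $k\ge1$, where the nonnegative remainder is either $\Theta(\log T)$ or at most a fixed power of the iterated logarithm $\log^*T$. A new parameter, the Padded Branching dimension, decides between these two cases. The gap cannot be widened: for every $k\ge2$, each integer power of $\log^*T$ is the order of the remainder of some class. We also bound the logarithmic term with a constant that is optimal for $k=1$, and optimal for every $k$ as the dimension grows. For learnable classes of Level-constrained Littlestone dimension $d$, our bound is $\frac d2\log_2(3eT/d)$, which halves the previous leading constant. Conversely, every nondecreasing slowly varying function between $\frac12\log_2T$ and $\frac d2\log_2T$ is asymptotically equal to the minimax value of a binary class of VC dimension at most $d$.
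\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A caterer holds the calendar of the coming year's $T$ events and must guess, before each one, which dish the host will order. Past orders teach her a good deal. Still, if the hosts choose between two dishes on a whim, she will be wrong half of the time however much she learns. Which error rates can be forced on her in this way? And how many further errors does she make while finding out which dishes are in play?

These are questions about \emph{Multiclass Transductive Online Learning}. An adversary announces instances $x_1,\dots,x_T$ from a set $\X$. The learner predicts their labels in order, possibly at random, and sees each true label after predicting it. The labels lie in an arbitrary set $\Y$ and agree with an unknown member of a known concept class $\C\subseteq\Y^\X$. We write $\Mst(T,\C)$ for the minimax expected number of mistakes and ask:

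\begin{center}
\textit{Beyond its order of growth, what forms can the function $T\mapsto\Mst(T,\C)$ take?}
\end{center}

The order of growth was settled by \citet{HRSS24}. It is constant if the Level-constrained Branching dimension $\Bd(\C)$ is finite, linear if the Level-constrained Littlestone dimension $\Dd(\C)$ is infinite, and logarithmic otherwise. In the linear case their bounds are $T/2$ and $T$. In the logarithmic case they are $\frac12\lfloor\log_2T\rfloor$ and $\Dd(\C)\log_2(eT/\Dd(\C))$. We sharpen both cases.

\subsection{Online Learning and Multiclass Classification}

The mistake-bound model goes back to \citet{Lit88}. \citet{BKM97} introduced the version in which the instances are announced in advance, and \citet{HMS23} proved the trichotomy for finite label spaces. The extension to all label spaces by \citet{HRSS24} is the result that we improve.

Later work has compared the constant case with the Littlestone dimension \citep{CHMS25}, and has found trichotomies for list prediction \citep{HS25}, universal learning \citep{HW26} and adaptively ordered instances \citep{HS26}. The list result is the closest to ours. A learner can guess uniformly from a list of $k$ labels, so that result already yields the estimate $(1-1/k)T+O(\log T)$ for the appropriate $k$. It does not determine the remainder, which can be far smaller than the number of list mistakes (Section~\ref{sec:compare}). Appendix~\ref{app:related} discusses other related work.

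\subsection{Main Results and Techniques}

\subsubsection{A Refined Trichotomy}

The \emph{arity} $\Kd(\C)$ is the supremum of the integers $k$ such that $\C$ shatters arbitrarily deep complete $k$-ary trees with one instance per level. Thus $\Kd(\C)=1$ exactly when $\Dd(\C)<\infty$. When $k=\Kd(\C)$ is finite, put
\[
\Delta(T,\C):=\Mst(T,\C)-\Bigl(1-\frac1k\Bigr)T .
\]
The \emph{Padded Branching dimension} $\Pd_k(\C)$ measures how often an adversary can offer $k+1$ labels while still offering $k$ labels in every other round. It satisfies $\Pd_1(\C)=\Bd(\C)$. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}[Refined trichotomy]\label{thm:main}
Let $\C\subseteq\Y^\X$ be nonempty and let $k=\Kd(\C)$. Then
\[
\Mst(T,\C)=
\begin{cases}
(1-\frac1k)T+O\bigl((\log^*T)^{b}\bigr), & \text{if $k<\infty$ and $\Pd_k(\C)=b<\infty$,}\\[2pt]
(1-\frac1k)T+\Theta(\log T), & \text{if $k<\infty$ and $\Pd_k(\C)=\infty$,}\\[2pt]
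T, & \text{if $k=\infty$.}
\end{cases}
\]
The remainder is nonnegative. In the first case it is at most $b$ when $k=1$.
\end{theorem}

The trichotomy of \citet{HRSS24} follows by separating $k=1$ from $k\ge2$. Theorem~\ref{thm:bound} gives explicit bounds on the logarithmic term, in which the constant
\[
\gamma_k:=\frac1{k(k+1)\ln(1+1/k)}
\]
appears. For $k=1$ and $T\ge d=\Dd(\C)\ge1$, it gives $\Mst(T,\C)\le\frac d2\log_2(3eT/d)$.

The main difficulty is the first case of Theorem~\ref{thm:main}. For $k=1$, adversary strategies for different branches of a tree combine freely, because a round used by one branch costs the others nothing. For $k\ge2$, each branch must keep $k$ labels available in the rounds used by the other branches, or it loses part of the linear term. We show that, after a few paths are discarded, every strategy of bounded size tolerates a few extra rounds, provided these avoid a set of $O(\log T)$ exceptions. Hence either the strategies combine, or they all meet a set of $O(\log T)$ rounds. Recursing on that set produces the iterated logarithm.

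\subsubsection{Attainable Rates}

\begin{theorem}[Attainable rates]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] For all integers $k\ge2$ and $r\ge1$, there is a class with $k+1$ labels such that
\[
\Mst(T,\C)=(1-1/k)T+\Theta\bigl((\log^*T)^r\bigr).
\]
\item[(ii)] For every $k\ge1$, every $\varepsilon>0$ and every large enough $d$, there is a class of arity $k$ with $k+1$ labels that shatters no complete $(k+1)$-ary tree of depth $d+1$ and has $\Delta(T,\C)\ge(1-\varepsilon)\gamma_kd\ln T$ for all large $T$.
\item[(iii)] Let $d\ge1$ be an integer. Let $f$ be nondecreasing, with $f(2T)/f(T)\to1$ and $\frac12\log_2T\le f(T)\le\frac d2\log_2T$ for all large $T$. There is a binary class of VC dimension at most $d$ with $\Mst(T,\C)=(1+o(1))f(T)$.
\end{itemize}
\end{theorem}

By (i), the powers of $\log^*T$ in Theorem~\ref{thm:main} are necessary, even with three labels. By (ii), no smaller constant can replace $\gamma_k$ in Theorem~\ref{thm:bound}. Part (iii) and Theorem~\ref{thm:bound} identify all slowly varying rates in the logarithmic case, up to a factor $1+o(1)$. In particular, $\Mst(T,\C)/\log_2T$ can converge to any real number in $[1/2,d/2]$, or oscillate between the two endpoints.

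\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The sets $\X$, $\Y$ and $\C$ are nonempty, and singletons in $\Y$ are measurable. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The number of applications of $\log$ needed to bring $T$ to at most $1$ is $\log^*T$. For a word $z$, the prefixes of lengths $t-1$ and $t$ are $z_{<t}$ and $z_{\le t}$.

A \emph{tree of depth $n$} is a rooted tree with all leaves at distance $n$ from the root. The root is on level $1$ and the leaves are on level $n+1$. We write $G_v$ for the part of $G$ rooted at $v$. A \emph{subtree} is a nonempty union of root-to-leaf paths. For $U\subseteq[n]$, a \emph{minor on $U$} is formed by taking a subtree in which each internal node on a level outside $U$ has one child, and contracting the edges to those children. We keep the original names of the levels in $G_v$ and in minors.

\subsection{Transductive Online Classification}

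A learner draws its prediction $\hat y_t$ from a distribution depending on $x_{1:T}$ and $y_{<t}$. The minimax value is
\[
\Mst(T,\C)=\inf_{\text{learners}}\ \sup_{x_{1:T}}\ \sup_{c\in\C}\ \E\sum_{t=1}^T\mathbf 1\{\hat y_t\ne c(x_t)\}.
\]
The \emph{prefix tree} of $\C$ on $x_{1:n}$ consists of all prefixes of the words $(c(x_1),\dots,c(x_n))$ with $c\in\C$. Its subtrees are said to be \emph{shattered} by $\C$. A minor of a shattered tree is shattered on the corresponding subsequence.

For a finite tree $G$, walk from the root to a leaf, choosing a uniform child at each step. Let $\val(G)$ be the expected sum of $1-1/\deg(v)$ over the internal nodes visited, where $\deg(v)$ counts children. The next lemma is a multiclass, transductive form of the characterization of randomized mistake bounds by \citet{FHMM23}.

\begin{lemma}\label{lem:value}
The minimax expected number of mistakes on a fixed sequence $x_{1:T}$ is the supremum of $\val(G)$ over the finite subtrees $G$ of its prefix tree.
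\end{lemma}

\begin{proof}
If the labels follow the walk on $G$, then any learner errs at $v$ with probability at least $1-1/\deg(v)$. This proves the lower bound.

For a node $v$ of the prefix tree, let $\nu(v)$ be the supremum of $\val$ over finite subtrees of the part rooted at $v$. Every finite nonempty set $A$ of children of $v$ satisfies $\nu(v)\ge1-1/|A|+|A|^{-1}\sum_{u\in A}\nu(u)$. Equivalently, $\sum_{u\in A}(1+\nu(u)-\nu(v))\le1$. So the numbers $p_u=\max\{0,1+\nu(u)-\nu(v)\}$ have sum at most $1$, and only countably many are nonzero. Predict the label leading to $u$ with probability at least $p_u$. If the true label leads to $u$, the expected loss is at most $\nu(v)-\nu(u)$. These losses telescope to the value of $\nu$ at the root.
\end{proof}

\subsection{Combinatorial Dimensions}

\begin{definition}[Arity]
Let $\Dd_m(\C)$ be the supremum of the depths of complete $m$-ary trees shattered by $\C$. The \emph{arity} of $\C$ is $\Kd(\C)=\sup\{m\ge1:\Dd_m(\C)=\infty\}$.
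\end{definition}

Here $\Dd_1=\infty$, and $\Dd_2=\Dd$ is the Level-constrained Littlestone dimension, which is the VC dimension for binary classes. The dimensions with $m>2$ are the list versions of \citet{HS25}.

Fix $k\ge1$. The only \emph{schedule} of depth $0$ is the empty one. A schedule of depth $j+1$ is a tuple $\pi=(t;\pi_0,\dots,\pi_k)$, where $t$ is a level and the $\pi_i$ are schedules of depth $j$ using only levels greater than $t$. We write $\lev(\pi)$ for the set of all levels appearing in $\pi$. If $\pi$ has depth $j$, then $j\le|\lev(\pi)|\le(k+1)^j$.

\begin{definition}[Padded Branching dimension]\label{def:padded}
For a schedule $\pi$ and a set $R$ of levels, we define when a node $v$ \emph{supports} $(\pi,R)$, working upward from the leaves.
\begin{itemize}
\item[(i)] A leaf supports $(\pi,R)$ if $\pi$ is empty.
\item[(ii)] If $v$ is internal, lies on level $t$, and $\pi=(t;\pi_0,\dots,\pi_k)$, then $v$ must have distinct children $v_0,\dots,v_k$ such that $v_i$ supports $(\pi_i,R)$.
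\item[(iii)] Any other internal node must have $k$ children supporting $(\pi,R)$ if its level is in $R$, and one such child otherwise.
\end{itemize}
A node \emph{carries} $\pi$ if it supports $(\pi,\lev(\pi))$, and a tree carries $\pi$ if its root does. The dimension $\Pd_k(\C)$ is the supremum of the depths of schedules carried by trees shattered by $\C$.
\end{definition}

The following facts are immediate by induction from the leaves. Support is preserved when $R$ shrinks or $\pi$ is truncated to a smaller depth. Whether $v$ supports $(\pi,R)$ does not depend on the elements of $R$ before the level of $v$, and a schedule supported at $v$ uses no such level. Finally, a schedule carried by a node, a subtree or a minor of $G$ is carried by $G$.

\begin{proposition}\label{prop:relations}
For every $\C$ and $k$, we have $\Dd_{k+1}(\C)\le\Pd_k(\C)$ and $\Pd_1(\C)=\Bd(\C)$.
\end{proposition}

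The proof is in Appendix~\ref{app:relations}.

\section{A Refined Trichotomy in the Realizable Setting}

\begin{theorem}[Mistake bound]\label{thm:bound}
Suppose that $k=\Kd(\C)<\infty$. Put $d=\Dd_{k+1}(\C)$, which is finite, and $b=\Pd_k(\C)$. Then
\[
\frac{\lfloor\log_{k+1}T\rfloor}{k(k+1)}\,\mathbf 1\{b=\infty\}\ \le\ \Delta(T,\C)\ \le\ \gamma_k\ln\sum_{i=0}^d\binom Ti3^i .
\]
For $T\ge d\ge1$, the right side is at most $\gamma_kd\ln(3eT/d)$. If $k\ge2$ and $b<\infty$, then also $\Delta(T,\C)=O((\log^*T)^b)$, with a constant depending only on $k$ and $b$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k=\infty$, Lemma~\ref{lem:value} gives $\Mst(T,\C)\ge(1-1/m)T$ for every $m$. If $k=1$ and $b<\infty$, use Proposition~\ref{prop:relations} and the bound $\Mst(T,\C)\le\Bd(\C)$ of \citet{HRSS24}. Theorem~\ref{thm:bound} covers everything else.
\end{proof}

We prove Theorem~\ref{thm:bound} after setting up a quantity that behaves well when paths or levels are removed.

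\subsection{Weighted Trees}

A \emph{weighted tree} is a finite tree with an integer $m(v)\ge\deg(v)$ at each internal node. Its walk moves from $v$ to each child with probability $1/m(v)$ and dies with the remaining probability. The \emph{mass} $\mu(v)$ is the probability of reaching $v$. Subtrees and minors inherit their weights, so deleting leaves does not change the mass of the other leaves.

Give each internal node the score $s(v)=1/k-1/m(v)$. For a leaf $z$, let $\score(z)$ be the sum of the scores on its path, and let $\score^+(z)$ be the sum of their positive parts $s^+(v)$. Define
\[
\Phi(G)=\sum_{z\text{ leaf}}\mu(z)\score(z).
\]
If $G$ has depth $n$ and $m=\deg$, then
\begin{equation}\label{eq:valphi}
\val(G)=(1-1/k)n+\Phi(G).
\end{equation}
By Lemma~\ref{lem:value}, it suffices to bound $\Phi$. Let $\Phi_U(G)$ be the maximum of $0$ and the values of $\Phi$ on the minors of $G$ on $U$.

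\begin{lemma}\label{lem:tools}
Let $G$ be a weighted tree of depth $n$.
\begin{itemize}
\item[(a)] For every $U\subseteq[n]$, we have $\Phi(G)\le\Phi_U(G)+\Phi_{[n]\setminus U}(G)$.
\item[(b)] Let $H$ be a set of internal nodes, closed under taking parents, such that no node has more than $k$ children in $H$. Let $a\ge0$ satisfy $\Phi(G_v)\le a$ for every $v\notin H$ whose proper ancestors are all in $H$. Then $\Phi(G)\le a+1/k$. In particular, $\Phi(G)\le1/k$ if all degrees are at most $k$.
\item[(c)] Every leaf satisfies $\mu(z)\score(z)\le k^{-n}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At every internal node on a level outside $U$, draw the walk's move, possibly death, in advance and independently. The leaves consistent with these moves form a minor on $U$, unless there are none, in which case we assign the value $0$. The probability that $z$ survives, multiplied by its mass in the minor, is $\mu(z)$. Thus the expectation of $\Phi$ on the random minor is exactly the contribution of the levels in $U$ to $\Phi(G)$. The same applies to $[n]\setminus U$.

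(b) From $v\in H$, the walk dies or leaves $H$ with probability at least $ks^+(v)$. This happens at most once, so the nodes of $H$ contribute at most $\sum_{v\in H}\mu(v)s^+(v)\le1/k$. The other nodes contribute $\sum_v\mu(v)\Phi(G_v)$, where $v$ ranges over the first nodes outside $H$. These have total mass at most $1$.

(c) Taking the product along the path to $z$, we have $\mu(z)=k^{-n}\prod_v(1-ks(v))\le k^{-n}e^{-k\score(z)}$. Now use $xe^{-kx}\le1$.
\end{proof}

\subsection{Proof of Upper Bound $\gamma_kd\ln(3eT/d)$}

We count shattered sets of levels, as \citet{HRSS24} do. A weighted count for regular trees appears in \citet[Lemma~$3'$]{PST12}. The version below allows the degrees to vary.

\begin{lemma}\label{lem:potential}
If a weighted tree of depth $n$ has no complete $(k+1)$-ary minor of depth $d+1$, then
\[
\sum_z\mu(z)\,e^{\score^+(z)/\gamma_k}\le\sum_{i=0}^d\binom ni3^i .
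\]
\end{lemma}

\begin{proof}
Say that $v$ \emph{shatters} a set $Q$ of levels if $G_v$ has a complete $(k+1)$-ary minor on $Q$. Let $S(v)$ be the sum of $3^{|Q|}$ over these sets. Then $S=1$ at the leaves, and $S$ at the root is at most the right side above. By induction, it suffices to show that
\begin{equation}\label{eq:step}
\frac{e^{s^+(v)/\gamma_k}}{m}\sum_{u\text{ child of }v}S(u)\le S(v),\qquad\text{where }m=m(v).
\end{equation}
Let $v$ be on level $t$, and suppose that exactly $a\ge1$ of its children shatter $Q$. Then $v$ shatters $Q$, and if $a>k$ it also shatters $Q\cup\{t\}$. The sets obtained from different $Q$ are distinct. So \eqref{eq:step} holds if $\frac ame^{s^+(v)/\gamma_k}$ is always at most $4$, and is at most $1$ when $a\le k$.

Both claims are clear for $m\le k$, since then $s^+(v)=0$. For $m>k$, put $x=k/m\le k/(k+1)$. Then
\[
s(v)/\gamma_k=(1-x)(k+1)\ln(1+1/k)\le\min\{\ln4,\ \ln(1/x)\}.
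\]
The first bound uses $(1+1/k)^{k+1}\le4$. The second holds because $\ln(1/x)/(1-x)$ decreases on $(0,1)$ and equals $(k+1)\ln(1+1/k)$ at $x=k/(k+1)$. These bounds give the two claims.
\end{proof}

Apply the lemma to a finite shattered tree of depth $T$ with $m=\deg$. Then $\mu$ is a probability distribution on the leaves, and Jensen's inequality gives $\Phi(G)\le\gamma_k\ln\sum_{i\le d}\binom Ti3^i$. The simplified bound follows from $\sum_{i\le d}\binom Ti\le(eT/d)^d$. \qed

\subsection{Proof of Upper Bound $O((\log^*T)^b)$}

Let $k\ge2$. In this subsection, implied constants depend only on $k$ and $b$. For real $x\ge0$, let $F_b(x)$ be the supremum of $\Phi(G)$ over weighted trees of depth at most $x$ that carry no schedule of depth $b+1$. This function is nondecreasing, and $0\le F_b(x)\le x$.

\begin{lemma}\label{lem:recurrence}
For each $b\ge1$ there is a constant $A$ such that, for all $n\ge2$,
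\[
F_b(n)\le F_b(A\ln n)+F_{b-1}(n)+3 .
\]
\end{lemma}

We first deduce the upper bound. A tree carrying no schedule of depth $1$ has all degrees at most $k$, so $F_0\le1/k$ by Lemma~\ref{lem:tools}(b). Iterating $x\mapsto A\ln x$ decreases $n$ to a constant in $O(\log^*n)$ steps. Hence $F_b(n)=O\bigl((1+F_{b-1}(n))\log^*n\bigr)$, and induction gives $F_b(n)=O((\log^*n)^b)$. Finally, $\Delta(T,\C)\le F_b(T)$ by \eqref{eq:valphi}.

The proof of the lemma uses the inequality of \citet{Har60}: if the elements of a random subset of a finite set are chosen independently, and the events $E_1,\dots,E_j$ are preserved by removing elements, then $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
By monotonicity, it suffices to bound $\Phi(G)$ for a tree $G$ of depth exactly $n\ge2$ that carries no schedule of depth $b+1$. Put $N=(k+1)^b$. Call $(\pi,Q)$ a \emph{small pair} if $\pi$ has depth at most $b$, $\lev(\pi)\subseteq Q\subseteq[n]$, and $|Q|\le N$. There are $n^{O(1)}$ small pairs. Let $R\subseteq[n]$ contain each level independently with probability $1/k$, and define
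\[
w(v,\pi,Q)=\Pr_R\bigl[v\text{ supports }(\pi,Q\cup R)\text{ in }G\bigr].
\]

\medskip\noindent\textbf{Step 1: discarding paths.}
We find $\theta=n^{-O(1)}\le1$ and a subtree $G'$ with $\Phi(G)\le\Phi(G')+2$ such that
\begin{equation}\label{eq:regular}
w(v,\pi,Q)\ge\theta\,w(u,\pi,Q)
\end{equation}
whenever $(\pi,Q)$ is small, $v$ and $u$ lie on one path of $G'$ at levels $t\le t'$, and $Q\cap[t,t')=\emptyset$.

Call $v$ \emph{narrow} if $m(v)<k$. Suppose that $v$ is internal and its level is not in $Q$. Let $a$ be the number of its children that support $(\pi,Q\cup R)$. This number depends only on later levels of $R$, so
\[
w(v,\pi,Q)=\E\Bigl[\Bigl(1-\frac1k\Bigr)\mathbf 1\{a\ge1\}+\frac1k\mathbf 1\{a\ge k\}\Bigr].
\]
The expression in brackets is at least $a/m(v)$ if $m(v)\ge k$. If $v$ is narrow, it is at least $a/(2m(v))$, because $k\ge2$.

Let $v_t$ be the position of the walk on level $t$, and set $w=0$ after death. Let $J$ count the narrow nodes visited on the levels in $[t,t')$. If $Q\cap[t,t')=\emptyset$, iterating the last two inequalities gives
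\[
\E\bigl[2^{-J}w(v_{t'},\pi,Q)\mid v_t\bigr]\le w(v_t,\pi,Q).
\]
By Markov's inequality, the leaves whose paths satisfy $2^{-J}w(v_{t'},\pi,Q)>\Lambda w(v_t,\pi,Q)$ have mass at most $1/\Lambda$. Choose $\Lambda=n^{O(1)}$ so that the total mass of these leaves, over all admissible $(\pi,Q,t,t')$, is at most $1/n$. Delete them.

A complete $(k+1)$-ary minor of depth $b+1$ would carry a schedule of that depth. So Lemma~\ref{lem:potential} applies to $G$ with $d=b$. It shows that the leaves with $\score^+(z)>\gamma_k\ln(n(3n+1)^b)$ have mass at most $1/n$. Delete these too, and delete all leaves with $\score(z)<0$. Since $\score(z)\le n$, the deletions lower $\Phi$ by at most $2$. If no leaf remains, then $\Phi(G)\le2$ and we are done. Otherwise, let $G'$ be the remaining subtree.

A narrow node has score at most $-1/k^2$. Hence the path to a leaf $z$ of $G'$ has at most $k^2\score^+(z)=O(\log n)$ narrow nodes. Thus $2^J=n^{O(1)}$ on every path of $G'$, which proves \eqref{eq:regular}.

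\medskip\noindent\textbf{Step 2: the remaining schedules tolerate random levels.}
Put $\theta_0=\theta$ and $\theta_i=\theta\,\theta_{i-1}^{k+1}$. We claim that if $v$ supports a small pair $(\pi,Q)$ in $G'$, and exactly $i$ elements of $Q$ are at or after the level of $v$, then
\begin{equation}\label{eq:robust}
w(v,\pi,Q)\ge\theta_i\ge\theta_N=n^{-O(1)} .
\end{equation}
If $i=0$, then $\pi$ is empty. Apply \eqref{eq:regular} to a leaf $u$ of $G'$ below $v$, where $w=1$.

If $i\ge1$, let $t$ be the first of these $i$ levels. By Definition~\ref{def:padded}(iii), some node $u$ of $G'_v$ on level $t$ supports $(\pi,Q)$ in $G'$. This is witnessed by $k$ or $k+1$ distinct children $u_j$, each supporting a small pair $(\pi_j,Q)$ in $G'$. If every $u_j$ supports $(\pi_j,Q\cup R)$ in $G$, then $u$ supports $(\pi,Q\cup R)$ in $G$. Each of these events is preserved by shrinking $R$, and has probability at least $\theta_{i-1}$ by induction. Harris's inequality gives $w(u,\pi,Q)\ge\theta_{i-1}^{k+1}$, and \eqref{eq:regular} finishes the induction.

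\medskip\noindent\textbf{Step 3: there are few exceptional levels.}
Suppose that $v$ carries a schedule $\pi$ of depth $b$ in $G'$. Call $W\subseteq[n]$ an \emph{obstacle} if $|W|\le kN$ and $v$ does not support $(\pi,\lev(\pi)\cup W)$ in $G$. Obstacles are nonempty. Take a maximal family of pairwise disjoint obstacles, and let $h$ be its size. The set $R$ contains each of them independently, with probability at least $k^{-kN}$. By \eqref{eq:robust},
\[
\theta_N\le(1-k^{-kN})^h,
\]
so $h=O(\log n)$. The union $Z(v,\pi)$ of the family meets every obstacle. Its size is at most $A_1\ln n$, for a constant $A_1\ge1$.

\medskip\noindent\textbf{Step 4: combining schedules.}
Put $p=\lceil(k+1)^2A_1\ln n\rceil$. Call a node of $G'$ \emph{heavy} if it carries, in $G'$, at least $p$ schedules of depth $b$ with pairwise disjoint sets of levels. Heavy nodes are internal, and the parent of a heavy node is heavy. We claim that no node has $k+1$ heavy children.

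Suppose that a node $u$ on level $t$ has heavy children $v_0,\dots,v_k$. For each $i$, fix $p$ such schedules at $v_i$, and choose $\pi_i$ among them uniformly and independently. For $i\ne j$, disjointness gives
\[
\Pr\bigl[\lev(\pi_j)\cap Z(v_i,\pi_i)\ne\emptyset\bigr]\le\frac{A_1\ln n}p\le\frac1{(k+1)^2}.
\]
There are $k(k+1)$ ordered pairs, so some choice avoids all these intersections. For this choice, $\bigcup_{j\ne i}\lev(\pi_j)$ has size at most $kN$ and misses $Z(v_i,\pi_i)$, so it is not an obstacle. Therefore each $v_i$ supports $(\pi_i,\bigcup_j\lev(\pi_j))$ in $G$. Then $u$ carries $(t;\pi_0,\dots,\pi_k)$ in $G$. This schedule has depth $b+1$, a contradiction.

\medskip\noindent\textbf{Step 5: the recurrence.}
Let $v$ be a node of $G'$ that is not heavy. Take a maximal family of schedules of depth $b$ that $v$ carries in $G'$ and that have pairwise disjoint sets of levels. Let $U$ be the union of these sets, so $|U|\le pN$. By maximality, no minor of $G'_v$ on the levels outside $U$ carries a schedule of depth $b$. No minor on $U$ carries a schedule of depth $b+1$, since $G$ does not. Lemma~\ref{lem:tools}(a) gives
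\[
\Phi(G'_v)\le F_b(pN)+F_{b-1}(n).
\]
Now apply Lemma~\ref{lem:tools}(b) to $G'$, with $H$ the set of heavy nodes. With Step 1, this yields $\Phi(G)\le F_b(pN)+F_{b-1}(n)+2+1/k$. Since $pN=O(\log n)$, the lemma follows.
\end{proof}

\subsection{Proof of Lower Bound $\lfloor\log_{k+1}T\rfloor/(k(k+1))$}

The class shatters a complete $k$-ary tree of depth $T$, so $\Delta(T,\C)\ge0$ by Lemma~\ref{lem:value}.

Suppose that $b=\infty$. Take a shattered tree carrying a schedule $\pi$ of depth at least $T$, and let $\pi'$ be the truncation of $\pi$ to depth $j=\lfloor\log_{k+1}T\rfloor$. Since $|\lev(\pi')|\le T\le|\lev(\pi)|$, there is a set $U$ of exactly $T$ levels with $\lev(\pi')\subseteq U\subseteq\lev(\pi)$. The root supports $(\pi',U)$. Keeping only the children required by Definition~\ref{def:padded} gives a finite minor on $U$. Each of its paths has $j$ nodes of degree $k+1$ and $T-j$ nodes of degree $k$. Its value is therefore $(1-1/k)T+j/(k(k+1))$. This completes the proof of Theorem~\ref{thm:bound}. \qed

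\section{Attainable Minimax Rates}\label{sec:attain}

We now prove Theorem~\ref{thm:sharp}. All the classes use $\Y=[k]\cup\{*\}$, and we call the label $*$ a \emph{star}.

\subsection{Proof of Rate $(1-1/k)T+\Theta((\log^*T)^r)$}

Let $\mathcal P$ and $\mathcal Q$ be classes on finite ordered domains. The domain of $\mathcal P\circ\mathcal Q$ is the domain of $\mathcal P$, followed by one copy $X_h$ of the domain of $\mathcal Q$ for each $h\in\mathcal P$. A concept of $\mathcal P\circ\mathcal Q$ equals some $h\in\mathcal P$ on the first part, equals a member of $\mathcal Q$ on $X_h$, and takes arbitrary values in $[k]$ on the other copies.

If $r=0$ or $i=0$, let $\A_{r,i}$ consist of all $k+1$ functions on a single instance. Otherwise, put
\[
\A_{r,i}=\A_{r,i-1}\circ\A_{r-1,i-1}.
\]
For $r\ge1$, the domain of $\A_{r,i}$ is an initial segment of the next domain, and every concept extends to it. Let $\A_r$ consist of the functions on the union of these domains whose restrictions lie in $\A_{r,i}$ for all $i$. We show that $\A_r$ satisfies Theorem~\ref{thm:sharp}(i).

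\begin{proof}[Proof of the lower bound]
Present the domain of $\A_{r,i}$ in order. By induction, every internal node of the prefix tree has at least $k$ children, and every path has exactly $g_{r,i}$ nodes with $k+1$ children, where
\[
g_{r,0}=g_{0,i}=1,\qquad g_{r,i}=g_{r,i-1}+g_{r-1,i-1}.
\]
Thus $g_{r,i}\ge\binom ir$. The domain has size at most $n_i$, where $n_0=1$ and $n_{i+1}=n_i(1+(k+1)^{n_i})$. The largest $i$ with $n_i\le T$ is $\Omega(\log^*T)$. Applied to the first $T$ instances, Lemma~\ref{lem:value} gives
\[
\Mst(T,\A_r)\ge(1-1/k)T+\frac1{k(k+1)}\binom ir=(1-1/k)T+\Omega((\log^*T)^r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\Psi_r(n)$ be the supremum of $\Phi(G)$ over all $i$ and all weighted trees shattered by $\A_{r,i}$ on at most $n$ distinct instances, in any order. Repeated instances cause no mistakes, so $\Mst(T,\A_r)\le(1-1/k)T+\Psi_r(T)$. Clearly $\Psi_0\le1$. By iteration, it suffices to show that for $r\ge1$ and $n\ge2$,
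\begin{equation}\label{eq:psi}
\Psi_r(n)\le\Psi_r(\log n)+\Psi_{r-1}(n)+2 .
\end{equation}

Call the instances added in forming $\A_{r,a}$ \emph{stage $a$}, and regard stage $0$ as one copy of the domain of $\A_{r-1,0}$. Induction on the construction gives two properties.
\begin{itemize}
\item[(1)] The stars of a concept within one stage all lie in one copy. On that copy, the concept belongs to some $\A_{r-1,j}$.
\item[(2)] If $c(x)=*$, then $x$ determines $c$ on all earlier stages. It also determines which earlier instances are starred by $c$.
\end{itemize}

Let $G$ be shattered on a set $S$ of $n\ge2$ distinct instances. Let $a$ be least such that stages $0,\dots,a$ contain at least $\log n$ members of $S$. Consider the leaves having a star in a stage after $a$. Group them by their last starred instance of $S$, in the order of the domain. By (2), each group has at most $k^{n-\log n}$ leaves. Since $k\ge2$, there are at most $nk^{n-\log n}\le k^n$ such leaves in all. By Lemma~\ref{lem:tools}(c), deleting them lowers $\Phi$ by at most $1$.

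If any leaves remain, use Lemma~\ref{lem:tools}(a) to separate the stages before $a$ from the rest. The former contribute at most $\Psi_r(\log n)$. In a minor on the remaining levels, all stars lie in stage $a$. Apply Lemma~\ref{lem:tools}(b), with $H$ the set of internal nodes reached without a star. By (1), once the first star has appeared, all further stars lie in a known copy. Below that point, split the levels once more. The levels in that copy contribute at most $\Psi_{r-1}(n)$. The other levels use only the labels in $[k]$, so they contribute at most $1/k$. Altogether,
\[
\Phi(G)\le1+\Psi_r(\log n)+\frac1k+\Psi_{r-1}(n)+\frac1k ,
\]
which proves \eqref{eq:psi}.
\end{proof}

\subsection{Proof of Lower Bound $(1-\varepsilon)\gamma_kd\ln T$}

Parts (ii) and (iii) of Theorem~\ref{thm:sharp} share a construction. We assign random instances to the nodes of a tree, so that two paths rarely use the same instance after they separate. This is the distance property of the tree codes of \citet{Sch96}.

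Fix integers $k,r,h\ge1$. A \emph{box} is a product of $r$ subsets of $\Y$, each of size $k$. Fix boxes $\Omega_1,\dots,\Omega_q$ covering $\Y^r$. The domain $\X$ is a disjoint union of \emph{blocks}, one for each large integer $N$. Block $N$ has a parameter $L=\Theta(\log N)$, chosen later. Its instances are the triples in $[L]\times[r]\times[n]$, where $n=\lfloor N/(rL)\rfloor$. The first coordinate of an instance is its \emph{layer}.

For each $t\in[L]$, $u\in[q]^{t-1}$ and $i\in[r]$, draw an instance $x(u,i)$ uniformly and independently from $\{t\}\times\{i\}\times[n]$. A word $z$ over $[q]$ of length at most $L$ \emph{uses} the instances $x(z_{<t},i)$ with $t\le|z|$ and $i\in[r]$. At $x(z_{<t},i)$, it \emph{allows} the labels in the $i$th factor of $\Omega_{z_t}$. At every other instance of $\X$, it allows the labels in $[k]$.

Two words of a block \emph{collide} at $(t,i)$ if both have length at least $t$, $z_{<t}\ne z'_{<t}$, and $x(z_{<t},i)=x(z'_{<t},i)$. A word is \emph{good} if it has fewer than $h$ collisions with each word of its block. The empty word is good, prefixes of good words are good, and goodness does not depend on the value of the last letter. Let $\C$ consist of all functions whose labels are allowed by a single good word of some block.

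\begin{lemma}\label{lem:hash}
For every outcome, $\Kd(\C)=k$ and $\Dd_{k+1}(\C)\le r+h-1$. Moreover, with probability at least $2/3$ over the draws in block $N$,
\[
\Delta(N,\C)\ge(1-3\delta)\frac{rL}{k(k+1)},\qquad\text{where }\delta=q^L(rL/n)^h .
\]
\end{lemma}

\begin{proof}
The empty word gives $[k]^\X\subseteq\C$, so $\Kd(\C)\ge k$. Suppose that $\Dd_{k+1}(\C)\ge r+h$. As $|\Y|=k+1$, the class realizes every labeling of some set $Q$ of $r+h$ instances. Some good word $z$ allows stars on all of $Q$, and so uses all of $Q$. Choose $x\in Q$ whose layer $t$ is smallest. Since $z$ uses only $r$ instances in that layer, at least $h$ members of $Q$ lie in later layers.

Take a word $z'$ that allows stars on $Q\setminus\{x\}$, and allows at $x$ the label that $z$ forbids there. Then $z'$ belongs to the same block and uses those $h$ instances. Also $z'_{\le t}\ne z_{\le t}$, because the words allow different labels at $x$. So $z$ and $z'$ have $h$ collisions, a contradiction. This proves the first statement.

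A fixed word of length $L$ fails to be good with probability at most $\delta$. This follows by a union bound over the $q^L$ words of length $L$ and the choices of $h$ positions $(t,i)$.

Present block $N$ in lexicographic order, and append distinct instances from other blocks to reach length $N$. The adversary keeps a word $u$, initially empty. In the next layer, if the one-letter extensions of $u$ are good, it labels the instances $x(u,i)$ uniformly from $\Y$ and the other instances uniformly from $[k]$. It then appends to $u$ the index of the first box containing the $r$ labels of the $x(u,i)$. If the extensions are not good, or the block has ended, all remaining labels are uniform in $[k]$.

The final word is good and allows all these labels, so this process is the walk on a shattered tree. The word produced can be coupled with a word $z\in[q]^L$ that has independent letters and is independent of the draws $x(\cdot,\cdot)$, so that it is the longest good prefix of $z$. If $z$ is good, the path has $rL$ nodes of degree $k+1$. All degrees are at least $k$. By Markov's inequality, with probability at least $2/3$ over the draws, $z$ is good with conditional probability at least $1-3\delta$. Lemma~\ref{lem:value} completes the proof.
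\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
A uniformly random box contains a given point with probability $(1+1/k)^{-r}$. A union bound over the $(k+1)^r$ points gives a cover by $q=\lceil(1+1/k)^r\,r\ln(k+1)\rceil$ boxes. For $d>r$, take $h=d-r+1$ and $L=\lfloor(h-1)\log_qN\rfloor$. Then $\delta\le N^{h-1}(2r^2L^2/N)^h\to0$. Fix in every block an outcome satisfying Lemma~\ref{lem:hash}. The resulting class has $\Dd_{k+1}(\C)\le d$ and
\[
\liminf_{T\to\infty}\frac{\Delta(T,\C)}{\ln T}\ge\frac{r(d-r)}{k(k+1)\ln q}.
\]
As $r\to\infty$, we have $(\ln q)/r\to\ln(1+1/k)$. So for a large fixed $r$, the right side exceeds $(1-\varepsilon)\gamma_kd$ for all large $d$.
\end{proof}

\subsection{Proof of Rate $(1+o(1))f(T)$}

Use the same construction with $k=r=1$, $h=d$, the two boxes $\{1\}$ and $\{*\}$, and
\[
L=\lfloor2f(N)-(2d+1)\log\log N\rfloor .
\]
Then $\delta\le N^d(\log N)^{-2d-1}(2L^2/N)^d\to0$. Lemma~\ref{lem:hash} provides VC dimension at most $d$ and the lower bound $\Mst(N,\C)\ge(1-o(1))f(N)$.

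For the upper bound, we must show that a small part of a large block is easy to learn. Each word $z$ now allows exactly one function, which we call $c_z$. We abbreviate $x(u,1)$ to $x(u)$.

\begin{lemma}\label{lem:cover}
With probability at least $2/3$, the following holds for every subset $S$ of block $N$ with $1\le|S|\le N/2$. Put
\[
\kappa=\left\lceil\frac{2\log(4^{L+1}N)}{\log(N/|S|)}\right\rceil .
\]
There are at most $|S|\kappa$ functions such that every $c_z$ of the block differs from one of them on at most $2\kappa$ members of $S$.
\end{lemma}

\begin{proof}
Write $\sigma=|S|$ and $\rho=\sigma/N$. Call a layer \emph{dense} if it contains more than $\sqrt\rho\,n$ members of $S$. There are at most $\sqrt\rho\,N/n\le2\sqrt\rho\,L\le\kappa$ dense layers, since $\sqrt\rho\log(1/\rho)\le2$. A word $u$ of length less than $L$ is a \emph{hit} if $x(u)$ is in $S$ and its layer is not dense. For fixed $S$, different words are hits independently, each with probability at most $\sqrt\rho$.

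A \emph{chain} is a set of $\kappa$ words of length less than $L$, linearly ordered by the prefix relation. There are at most $4^L$ chains. The probability that some $S$ of size $\sigma$ has $\sigma$ disjoint chains of hits is therefore at most $(N4^L\rho^{\kappa/2})^\sigma\le4^{-\sigma}$. These bounds sum to at most $1/3$. Assume that no such $S$ exists.

Given $S$, let $H$ contain the empty word and all words of a maximal family of disjoint chains of hits. Then $|H|\le1+(\sigma-1)\kappa\le\sigma\kappa$. For a word $z$, let $u$ be its longest prefix in $H$. The functions $c_z$ and $c_u$ can differ only at instances $x(u')$, where $u'$ is a proper prefix of $z$ with $|u'|\ge|u|$. Among those in $S$, at most one has $u'=u$, and at most $\kappa$ lie in dense layers. The rest come from hits outside $H$, and by maximality there are at most $\kappa-1$ of these. So the functions $c_u$ with $u\in H$ suffice.
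\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
In each block, fix an outcome satisfying both Lemma~\ref{lem:hash} and Lemma~\ref{lem:cover}. The learner predicts $1$ until it sees a star. This costs one mistake and identifies the block of the target, outside which all labels are $1$. By Lemma~\ref{lem:value}, it remains to bound $\val(G)$, uniformly in $N$, for trees $G$ shattered by the functions of block $N$ on a set $S$ of at most $T$ of its instances. We may assume $S\ne\emptyset$. If $J$ counts the nodes of degree two on the walk, then $\val(G)=\E J/2$. Fix $\Lambda\ge2$ and $\beta\in(0,1)$.

Suppose first that $N<\Lambda T$. The number of leaves of $G$ equals $\E2^J$ and is at most $2^{L+1}$. By Jensen's inequality and the assumptions on $f$,
\[
\val(G)\le(L+1)/2\le f(\Lambda T)+1=(1+o(1))f(T).
\]

Suppose next that $N\ge\Lambda T$. Then Lemma~\ref{lem:cover} applies, with
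\[
\kappa=O\Bigl(\frac{\log N}{\log(N/T)}\Bigr)=O\Bigl(1+\frac{\log T}{\log\Lambda}\Bigr),
\]
where the constants depend only on $d$. We use the usual exponential weights calculation \citep{CFHHSW97}. For a function $g$ from that lemma, let $e_g$ count its disagreements with the labels of the walk. At a node of degree two, $g$ disagrees with probability $1/2$. Hence $\E[\beta^{e_g}(2/(1+\beta))^J]\le1$. On every path, some $g$ has $e_g\le2\kappa$. Summing over $g$ and applying Jensen's inequality gives
\[
\val(G)\le\frac{\ln(T\kappa)+2\kappa\ln(1/\beta)}{2\ln(2/(1+\beta))}.
\]
Given $\varepsilon>0$, choose $\beta$ small and then $\Lambda$ large. For all large $T$, the right side is at most $(1+\varepsilon)\frac12\log T\le(1+\varepsilon)f(T)$. The two cases show that $\limsup_T\Mst(T,\C)/f(T)\le1$.
\end{proof}

\section{Comparisons to Existing Combinatorial Dimensions}\label{sec:compare}

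The branching dimensions for ordinary and list prediction \citep{HRSS24,HS25} count branchings along a path and ask nothing of the rounds in between. For $k=1$, the padding in Definition~\ref{def:padded} adds no condition. For $k\ge2$ it does, and the remainder is then not governed by the list mistake bound.

\begin{proposition}
Let $k\ge2$. The class $\A_1$ of Section~\ref{sec:attain} has arity $k$, finite $\Pd_k(\A_1)$, and $\Delta(T,\A_1)=\Theta(\log^*T)$. Nevertheless, every learner that predicts lists of $k$ labels can be forced to miss the true label $\Omega(\log T)$ times in expectation.
\end{proposition}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main} and the rate proved for $\A_1$. For the second, recall that each path in the ordered prefix tree of $\A_{1,i}$ has $i+1$ nodes of degree $k+1$. Keep all children at these nodes and one child elsewhere. The resulting subtree has fewer than $(k+1)^{i+1}$ branching nodes. Pass to the minor on their levels. On a uniform walk, a list of size $k$ misses the label with probability at least $1/(k+1)$ at each of the $i+1$ branching nodes visited. Take $i+1=\lfloor\log_{k+1}T\rfloor$, and repeat an instance to fill the horizon.
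\end{proof}

\section{Discussion}

The arity of a class determines the linear term of its minimax mistake bound. The Padded Branching dimension determines whether the remainder is logarithmic or at most a power of $\log^*T$. Within the learnable logarithmic case, the range from $\frac12\log T$ to $\frac d2\log T$ is filled by all nondecreasing slowly varying rates.

Several questions remain. We have shown that every integer exponent of $\log^*T$ occurs, but not that the exponent $b$ is the best possible for a given value $\Pd_k(\C)=b$. For $k\ge2$, we do not know the best logarithmic coefficient at a fixed small dimension $d$, or the best constant in the lower bound of Theorem~\ref{thm:bound}. Finally, all our results concern realizable sequences, and we have not examined their agnostic counterparts.

\begin{thebibliography}{99}

\bibitem[Ashkezari and Ben-David(2026)]{AB26}
S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

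\bibitem[Ben-David et~al.(1997)]{BKM97}
S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29:45--63, 1997.

\bibitem[Cesa-Bianchi et~al.(1997)]{CFHHSW97}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and M.~Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44(3):427--485, 1997.

\bibitem[Chase et~al.(2025)]{CHMS25}
Z.~Chase, S.~Hanneke, S.~Moran, and J.~Shafer. Optimal mistake bounds for transductive online learning. In \emph{NeurIPS}, 2025.

\bibitem[Erd\H{o}s and Rado(1960)]{ER60}
P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35:85--90, 1960.

\bibitem[Filmus et~al.(2023)]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023. arXiv:2302.13849.

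\bibitem[Hanneke et~al.(2023)]{HMS23}
S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. In \emph{NeurIPS}, 2023. arXiv:2311.06428.

\bibitem[Hanneke et~al.(2024)]{HRSS24}
S.~Hanneke, V.~Raman, A.~Shaeiri, and U.~Subedi. Multiclass transductive online learning. In \emph{NeurIPS}, 2024. arXiv:2411.01634.

\bibitem[Hanneke and Shaeiri(2025)]{HS25}
S.~Hanneke and A.~Shaeiri. A trichotomy for list transductive online learning. In \emph{ICML}, PMLR 267:22009--22022, 2025.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.

\bibitem[Hanneke and Wang(2026)]{HW26}
S.~Hanneke and H.~Wang. Universal multiclass transductive online learning. In \emph{ICML}, 2026. arXiv:2605.30479.

\bibitem[Harris(1960)]{Har60}
T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

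\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Moran et~al.(2023)]{MSTY23}
S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. In \emph{COLT}, 2023. arXiv:2303.15383.

\bibitem[Pach et~al.(2012)]{PST12}
J.~Pach, J.~Solymosi, and G.~Tardos. Remarks on a Ramsey theory for trees. \emph{Combinatorica}, 32, 2012. arXiv:1107.5301.

\bibitem[Schulman(1996)]{Sch96}
L.~J.~Schulman. Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 42(6):1745--1756, 1996.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Online Learning.} \citet{MSTY23} characterized online prediction with lists of size $k$ through $(k+1)$-ary mistake trees. \citet{AB26} determined the optimal agnostic regret for arbitrary label spaces. In both works the instances arrive one at a time.

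\medskip\noindent\textbf{Transductive and Other Online Learning Frameworks.} \citet{CHMS25} showed that the smallest transductive mistake bound among binary classes of Littlestone dimension $d$ is $\Theta(\sqrt d)$. Their result concerns the size of a bounded mistake count, whereas ours concern growth in $T$. The trichotomies of \citet{HS25}, \citet{HW26} and \citet{HS26} classify orders of growth in their respective models. To our knowledge, neither the second-order gap of Theorem~\ref{thm:main} nor the rates of Theorem~\ref{thm:sharp}(i) and (iii) have appeared before.

\medskip\noindent\textbf{Combinatorial Tools.} \citet{PST12} counted sets of levels in their proof of a density theorem for trees, and the ratio $1+1/k$ in $\gamma_k$ already occurs in their estimate. Replacing a family of sets by a maximal disjoint subfamily, as in Lemmas~\ref{lem:recurrence} and~\ref{lem:cover}, is the basic step of the sunflower lemma \citep{ER60}. For binary classes, the leading constant $d/2$ in our upper bound also follows from Sauer's lemma and the expert bounds of \citet{CFHHSW97}. That argument counts concepts, so it does not apply to unbounded label spaces.

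\section{Proof of Proposition~\ref{prop:relations}}\label{app:relations}

A complete $(k+1)$-ary tree of depth $j$ carries the schedule whose $i$th branching is on level $i$ along every branch. This gives $\Dd_{k+1}(\C)\le\Pd_k(\C)$.

For the equality, recall the definition of \citet{HRSS24}. Take a complete binary tree with one instance per level and a label on each edge, where sibling edges may have equal labels, such that every path is consistent with a concept. Then $\Bd(\C)\ge j$ means that in some such tree, every path has at least $j$ nodes whose two outgoing labels differ.

For $k=1$, the set $R$ plays no role in Definition~\ref{def:padded}. Given a tree witnessing $\Bd(\C)\ge j\ge1$, follow any path to its first node with different outgoing labels. Every path below either child has at least $j-1$ more such nodes. Recursing in both children produces a schedule of depth $j$ carried by the prefix tree. Conversely, suppose that a prefix tree carries a schedule of depth $j$. Keep only the children required by Definition~\ref{def:padded}, and duplicate the outgoing edge and its subtree at each node with one child. The result witnesses $\Bd(\C)\ge j$. \qed

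\end{document}
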